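# The Secrecy Value of Extra Codewords in Feedback Coding for the Wire-tap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feedback cannot raise the capacity $C$ of a memoryless channel, but it allows a code of rate $C$ to use many more than $2^{NC}$ input sequences. Dai and Luo proposed turning these extra codewords into secrecy. This paper asks what they are worth. Let $\Delta(\rho)$ be the largest equivocation rate of a capacity-achieving feedback code with $2^{N(C+\rho)}$ codewords. We consider discrete memoryless wiretap channels whose outputs are independent given the input, and whose main channel has a unique optimal input distribution. We determine $\Delta(0)$, which is attained by using the feedback only as a key.

The remaining case of interest is $\Delta(0)<C$. There we give a single-letter necessary and sufficient condition for $\Delta(\rho)>\Delta(0)$. If the wiretapper is also more capable, we prove that $\Delta'(0)=1/(\alpha^*-1)$, where $\alpha^*$ is the largest order at which the Augustin information of the main channel is dominated by the Shannon information of the wiretapper. For binary symmetric channels with $\Delta(0)<C$, extra codewords are worthless exactly when the entropy of the wiretapper's noise is at most the min-entropy of the legal receiver's noise. The binary results also give new secrecy capacities and new converses.

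**Index Terms**—Augustin information, equivocation, feedback, help information, wiretap channel.

## I. Introduction

The wiretap channel was introduced by Wyner [1]. Its secrecy capacity without feedback was found in general by Csiszár and Körner [2]:
$$C_s=\max_{U\to X\to (Y,Z)}[I(U;Y)-I(U;Z)], \tag{1.1}$$
where $X$ is the input, $Y$ is the legal receiver's output and $Z$ is the wiretapper's output.

In the wiretap channel with noiseless feedback (WTC-NF), the transmitter also observes the past values of $Y$. Ahlswede and Cai [3] extracted a secret key from the feedback, and showed that the secrecy capacity $C_s^f$ satisfies
$$C_s^f\ge \max_{U\to X\to (Y,Z)}\min\{[I(U;Y)-I(U;Z)]^++H(Y|Z,U),\ I(U;Y)\}, \tag{1.2}$$
$$C_s^f\le \max_{P(x)}\min\{H(Y|Z),\ I(X;Y)\}. \tag{1.3}$$
The two bounds meet for physically degraded channels.

Key based schemes were later developed for rate-limited feedback [4] and generalized feedback [5]. Dai, Vinck, Luo and Ma [6] bounded the capacity-equivocation region of the *non-degraded* WTC-NF, in which $Y$ and $Z$ are independent given $X$. For erasure channels with public acknowledgments, Czap et al. [7] showed that retransmissions reduce the amount of key needed, so feedback can do more than supply a key.

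Dai and Luo [8] proposed a general second use of the feedback. Their transmitter sends a Wyner-Ziv description $V$ of the previous block as *help information*. This leaves the transmission rate unchanged and enlarges the codebook, and they argue that the larger codebook gives more secrecy. For the non-degraded WTC-NF they state the lower bound
$$\max_{P(x)P(v|x,y)}\min\{[I(X;Y,V)-I(X;Z)]^++H(Y|X),\ I(X;Y)\}. \tag{1.4}$$
In effect, (1.4) credits one bit of secrecy for each extra bit in the exponent of the codebook size.

This accounting cannot be right. Take binary symmetric channels with crossover probabilities $p_1$ and $p_2$, and put $V=X$. Then (1.4) is at least $\min\{h(p_1)+h(p_2),1-h(p_1)\}$. For small positive noises this exceeds $h(p_1\star p_2)$, and hence exceeds (1.3). The analysis in [8] counts the help index as fresh randomness, although it depends on the previous block.

The idea behind (1.4) nevertheless raises a question which, to our knowledge, has not been studied: **how much secrecy does an extra codeword really buy?** We study it for codes that operate at the capacity $C$ of the main channel. Let $\Delta(\rho)$ be the largest equivocation rate of such codes when they may transmit $2^{N(C+\rho)}$ different input sequences.

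Our results concern the non-degraded WTC-NF with a unique capacity-achieving input distribution. We determine $\Delta(0)$, and when $\Delta(0)<C$ we prove the following.

- Extra codewords increase the equivocation if and only if a single-letter test is passed (Theorem 1).
- If the wiretapper is more capable, the marginal value of extra codewords is exactly
$$\Delta'(0)=\frac1{\alpha^*-1}. \tag{1.5}$$
Here $\alpha^*$ is the largest order at which the main channel's Augustin information is at most the wiretapper's mutual information, for all distributions on the inputs in use (Theorem 2). Every value in $[0,\infty]$ occurs.
- If the main channel has positive transition probabilities and the wiretapper's channel has distinct rows, extra codewords are worthless if and only if this domination holds at order $\infty$ (Theorem 3).
- For binary symmetric channels, extra codewords are worthless if and only if $h(p_2)\le\log\frac1{1-p_1}$ (Theorem 4).

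The binary results improve both (1.2) and (1.3). For example, when $p_1=0.1$ these bounds leave open whether $C_s^f=C$ for $0.026\le p_2\le0.12$. We show that the answer is no for $p_2\le0.063$ and yes for $p_2\ge0.09$.

Our coding scheme keeps the help information of [8], but places it on a cloud layer of a second transmission phase. Related uses of feedback descriptions on broadcast channels appear in [9], [10]. The analysis uses soft covering [11] and the likelihood encoder [12], and the key is used as in [3]. The converse combines the telescoping identity of [2] with a count of codewords related to the conservation law for directed information [13].

Section II collects preliminaries. Section III gives the model and the main result, which is proved in Section IV and Appendix A. Section V evaluates it in terms of Augustin information. Section VI treats the binary example, and Section VII concludes.

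## II. Preliminaries

### A. Notations and Basic Lemmas

*Notations*: All alphabets are finite and logarithms have base 2. We write $h(\cdot)$ for the binary entropy, $d(\cdot\|\cdot)$ for the binary divergence, and $a\star b=a(1-b)+(1-a)b$. For an input distribution $P$ and channels $Q,\tilde Q$, the mutual information is $I(P,Q)$ and the conditional divergence is $D(\tilde Q\|Q|P)$.

We use the standard continuity of entropy [14]: if two distributions on a set of size $2^{O(\ell)}$ are within $o(1)$ in total variation, then their entropies differ by $o(\ell)$.

**Lemma 1 (Soft covering [11]).** Let $(S_i,Y_i)$, $1\le i\le\ell$, be independent pairs, each having one of finitely many fixed distributions, and fix $\delta>0$. Draw at least $2^{\sum_iI(S_i;Y_i)+\ell\delta}$ codewords independently from $\prod_iP_{S_i}$. Pass a uniformly chosen codeword through $\prod_iP_{Y_i|S_i}$. Then the expected total variation distance between the output distribution and $\prod_iP_{Y_i}$ tends to zero as $\ell\to\infty$.

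**Lemma 2 (Hashing).** For random variables (RVs) $A,Z$ and a positive integer $M$, there is a map $\phi$ into $\mathbb Z_M$ such that
$$H(\phi(A)|Z)\ge E\min\{-\log P(A|Z),\log M\}-1 .$$

*Proof:* Choose the values of $\phi$ independently and uniformly. For fixed $(a,z)$, the mean of $\Pr\{\phi(A)=\phi(a)|Z=z\}$ is at most $P(a|z)+1/M$. Apply Jensen's inequality and average over $(a,z)$. ∎

**Lemma 3.** If $I(X;Z|Y)>0$, there is a letter $z_0$ such that $f(x,y)=P(z_0|x,y)-P(z_0|y)$ satisfies
$$|f|\le1,\qquad E[f|Y]=0,\qquad E[f\,\mathbf 1\{Z=z_0\}]=E[f^2]>0 .$$

*Proof:* Choose $z_0$ for which $f$ is not almost surely zero. The first two claims are clear. Also $E[f\,\mathbf 1\{Z=z_0\}]=E[f\cdot(f+P(z_0|Y))]=E[f^2]$. ∎

### B. Augustin Information

For $1<\alpha<\infty$, the Augustin information [15], [16] is
$$I_\alpha(P,Q)=\min_{q}\sum_xP(x)\,\frac1{\alpha-1}\log\sum_yQ(y|x)^\alpha q(y)^{1-\alpha}, \tag{2.1}$$
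where $q$ ranges over the output distributions. It has the variational form [16, Lemma 13]
$$I_\alpha(P,Q)=\max_{\tilde Q}\Big[I(P,\tilde Q)-\frac{\alpha}{\alpha-1}D(\tilde Q\|Q|P)\Big]. \tag{2.2}$$
Put $I_1=I$ and $I_\infty=\sup_\alpha I_\alpha$. By (2.2), $I_\alpha$ is nondecreasing in $\alpha$, and
$$I_\infty(P,Q)=\max_{\tilde Q}\,[I(P,\tilde Q)-D(\tilde Q\|Q|P)]. \tag{2.3}$$

## III. Model Formulation and the Main Result

The channel is memoryless with transition probability $Q_1(y|x)Q_2(z|x)$. Throughout we make the following assumption.

**(A)** The main channel $Q_1$ has capacity $C>0$ and a unique capacity-achieving input distribution $P^*$.

Let $\mathcal X^*$ be the support of $P^*$. The rows $Q_1(\cdot|x)$, $x\in\mathcal X^*$, are linearly independent. Otherwise $P^*$ could be perturbed within $\mathcal X^*$ without changing the output distribution, and the perturbed distribution would also achieve capacity.

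The message $W$ is uniform on $M$ values. The input $X_i$ is a function of $W$, of $Y^{i-1}$ and of the transmitter's private randomness. The legal receiver estimates $W$ from $Y^N$ with error probability $P_e$. The *codebook* $\mathcal C$ is the set of all sequences $x^N$ that are transmitted with positive probability.

For $\rho\ge0$, let $\Delta(\rho)$ be the supremum of $\liminf\frac1NH(W|Z^N)$ over sequences of codes with $N\to\infty$ and
$$\frac1N\log M\to C,\qquad P_e\to0,\qquad \limsup\frac1N\log|\mathcal C|\le C+\rho. \tag{3.1}$$
The value $\Delta(\infty)$ corresponds to an unrestricted codebook. With the usual weak secrecy criterion, $C_s^f=C$ if and only if $\Delta(\infty)=C$.

An *auxiliary RV* is a finite RV $V$ with joint distribution
$$P^*(x)Q_1(y|x)Q_2(z|x)P(v|x,y). \tag{3.2}$$
Define $K(V)=H(Y|V)-I(X;Z|V)$. The chain rule gives two other forms:
$$K(V)=H(Y)-I(X;Z)+I(V;Z)-I(V;Y), \tag{3.3}$$
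$$K(V)=H(Y|X)+I(X;Y|V)-I(X;Z|V)-I(V;Y|X). \tag{3.4}$$
Let
$$\bar K(\rho)=\max\{K(V):I(V;Y|X)\le\rho\},\qquad K_0=\bar K(0). \tag{3.5}$$

By the support lemma [14], it suffices to take $|\mathcal V|\le|\mathcal X||\mathcal Y|+1$. The function $\bar K$ is nondecreasing, concave by time sharing, and upper semicontinuous by compactness. Hence it is continuous. We reserve the letter $S$ for auxiliary RVs with $I(S;Y|X)=0$, that is, with $S\to X\to(Y,Z)$.

**Theorem 1.** Assume (A).

1. $\Delta(0)=\min\{C,K_0\}$, and $\Delta(\rho)\le\min\{C,\bar K(\rho)\}$ for all $\rho$.
2. Suppose $K_0<C$. For every $\rho>0$, we have $\Delta(\rho)>\Delta(0)$ if and only if $\bar K(\rho)>K_0$.
3. Suppose $K_0$ is attained by some $S$ with $I(S;Y)>0$, and put $\theta=\frac{I(S;Y)}{I(S;Y)+H(X|Y)}$. Then
$$\Delta(\rho)\ge\min\big\{C,\ K_0+\theta\,[\bar K(\rho/\theta)-K_0]\big\}. \tag{3.6}$$
If also $K_0<C$, then the right derivatives at zero agree: $\Delta'(0)=\bar K'(0)\in[0,\infty]$.

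*Proof:* The upper bound is proved in Appendix A, and the rest in Section IV. ∎

**Remark 1.**

- The codes attaining $\Delta(0)$ use the feedback only to encrypt the message. Thus $\Delta(\rho)-\Delta(0)$ measures the gain of all other uses of the feedback at full rate.
- The upper bound uses only $H(X^N)\le\log|\mathcal C|$. The theorem is therefore unchanged if the codebook is measured by its entropy.
- Appendix A shows that a capacity-achieving code satisfies $H(X^N)-NC=NH(Y|X)-H(Y^N|X^N)+o(N)$. Each extra bit of input entropy is thus a bit of main channel noise that the input discloses. This cost is the last term of (3.4), and it has no counterpart in (1.4).

## IV. Proof of Theorem 1

We build short *inner encoders* whose output looks i.i.d. to the legal receiver and has low entropy at the wiretapper. An outer code then supplies reliability and encryption.

### A. Coding Strategy

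*Definitions and notations*: An inner encoder of length $\ell$ consists of a finite RV $F$, drawn in advance, and maps $X_i=f_i(F,Y^{i-1})$. Any randomized feedback rule has this form, since its random choices can be tabulated in advance. Its parameters are
$$\begin{aligned}
\ell R_F&=I(F;Y^\ell)=H(Y^\ell)-\sum_iH(Y_i|X_i),\\
\ell\rho_F&=H(X^\ell|F),\\
\ell K_F&=H(Y^\ell)-H(Z^\ell)+\sum_iH(Z_i|X_i).
\end{aligned}\tag{4.1}$$

Call a pair $(\rho,K)$ *attainable* if some sequence of inner encoders has $R_F\to C$, $\limsup\rho_F\le\rho$ and $\liminf K_F\ge K$. Concatenating independent inner encoders averages their parameters. Hence the attainable set is convex.

**Lemma 4.** The pair $(0,K(S))$ is attainable for every $S$. If $I(S;Y)>0$, then for every auxiliary RV $V$ the pair
$$\big(\theta_V\,I(V;Y|X),\ \theta_VK(V)+(1-\theta_V)K(S)\big),\qquad \theta_V=\frac{I(S;Y)}{I(S;Y)+I(V;X|Y)},$$
is attainable.

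*Proof:* We begin with the second claim. Let $n=\lceil\theta_V\ell\rceil$ and $m=\ell-n$. Fix $\delta>0$, and let $\mathcal J$ be a set of size $\lceil2^{nI(V;X,Y)+\ell\delta}\rceil$. The choice of $\theta_V$ gives
$$\log|\mathcal J|=nI(V;Y)+mI(S;Y)+\ell\delta+O(1). \tag{4.2}$$

*Code-book generation*: For each $j\in\mathcal J$, independently draw $v^n(j)$ i.i.d. from $P_V$ and $s^m(j)$ i.i.d. from $P_S$.

Define an *ideal* distribution as follows.

- The index $J$ is uniform on $\mathcal J$.
- The first $n$ pairs $(X_i,Y_i)$ are generated from $v^n(J)$ through $P_{XY|V}$.
- The last $m$ inputs are generated from $s^m(J)$ through $P_{X|S}$, and are passed through $Q_1$.
- All $\ell$ inputs are passed through $Q_2$.

By Lemma 1 and the size of $\mathcal J$, the ideal distribution of $(X^n,Y^n)$ approaches the i.i.d. distribution $P^*Q_1$ in expected total variation. By Lemma 1 and (4.2), the ideal distribution of $Y^\ell$ approaches $P_Y^\ell$ in the same sense. The types of $v^n(J)$ and $s^m(J)$ converge in probability to $P_V$ and $P_S$. Fix a sequence of codebooks for which all these convergences hold.

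*Encoding strategy*: The transmitter sends $X^n$ i.i.d. according to $P^*$. After receiving $Y^n$, it draws the help index $J$ from the ideal conditional distribution given $(X^n,Y^n)$, or arbitrarily where this is undefined. It then generates the last $m$ inputs from $s^m(J)$ through $P_{X|S}$.

The RV $F$ consists of $X^n$ and two independently drawn tables. The first assigns an index to each pair $(x^n,y^n)$, and the second assigns an input sequence of length $m$ to each index.

*Analysis*: The real and ideal distributions of $(J,X^\ell,Y^\ell,Z^\ell)$ differ only in the marginal of $(X^n,Y^n)$. They are therefore within $o(1)$ in total variation, and entropies may be computed under either one up to $o(\ell)$.

The average input distribution tends to $P^*$, and $H(Y^\ell)=\ell H(Y)+o(\ell)$. Thus $R_F\to C$. Next,
$$H(Z^\ell)\le\log|\mathcal J|+H(Z^\ell|J)=\log|\mathcal J|+nH(Z|V)+mH(Z|S)+o(\ell).$$
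Substituting this and (4.2) into (4.1) gives
$$\ell K_F\ge nK(V)+mK(S)-\ell\delta-o(\ell).$$

Finally, $X^n$ is a function of $F$, and $X^\ell$ is a function of $(F,J)$. Hence
$$\begin{aligned}
\ell\rho_F&\le H(J|X^n)=H(J)+H(X^n|J)-H(X^n)\\
&\le nI(V;X,Y)-nI(V;X)+\ell\delta+o(\ell)\\
&=nI(V;Y|X)+\ell\delta+o(\ell).
\end{aligned}$$
Let $\ell\to\infty$ and then $\delta\to0$.

For the first claim, omit the first phase and draw $J$ uniformly from $\lceil2^{\ell(I(S;Y)+\delta)}\rceil$ values. The estimates of $R_F$ and $K_F$ hold with $n=0$. The input ignores the feedback, so we may take $F=X^\ell$, which gives $\rho_F=0$. ∎

A second construction is needed when no cloud layer is available.

**Lemma 5.** If $I(X;Z|Y)>0$ under $P^*$, then $(\log|\mathcal X|,K)$ is attainable for some $K>H(Y)-I(X;Z)$.

*Proof:* Take $z_0$ and $f$ from Lemma 3, and put $g(x)=Q_2(z_0|x)-P_Z(z_0)$. Then $|g|\le1$ and $E[g]=0$. Also $E[g^2]>0$, since otherwise $f$ would vanish.

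Draw $X_1$ from $P^*$. Then draw $X_2$ from the distribution
$$P^*(x)\,[1+f(X_1,Y_1)g(x)].$$
Since $E[f|Y_1]=0$, the input $X_2$ has distribution $P^*$ and is independent of $Y_1$. Thus $H(Y^2)=2H(Y)$ and $R_F=C$. On the other hand,
$$\Pr\{Z_1=Z_2=z_0\}=P_Z(z_0)^2+E[f^2]E[g^2],$$
so $Z_1$ and $Z_2$ are dependent. Hence $K_F=H(Y)-I(X;Z)+\frac12I(Z_1;Z_2)$ exceeds $H(Y)-I(X;Z)$. ∎

### B. Equivocation Analysis

**Lemma 6.** If $(\rho,K)$ is attainable, then $\Delta(\rho)\ge\min\{C,K\}$.

*Proof:* Fix an inner encoder and $0<\eta<R_F$. Regard $F\mapsto Y^\ell$ as one use of a memoryless channel. By the constant composition coding theorem [14], this channel has codes of length $L\to\infty$ with vanishing error probability, with composition tending to $P_F$, and with $M_0$ codewords, where
$$\frac1{N_0}\log M_0\to R_F-\eta,\qquad N_0=L\ell .$$
Call one codeword transmission a *block*. Let $A\in\mathbb Z_{M_0}$ be its uniformly distributed index, and let $\bar X,\bar Y,\bar Z$ be its input and outputs.

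*Key generation*: Given $A$, the $L$ sub-blocks are independent. The law of large numbers gives, in probability,
$$-\frac1L\log P(\bar Y,\bar Z|A)\to H(Y^\ell,Z^\ell|F),\qquad -\frac1L\log P_{Z^\ell}^{\otimes L}(\bar Z)\to H(Z^\ell).$$
Moreover, $P(\bar Z)\ge2^{-N_0\eta}P_{Z^\ell}^{\otimes L}(\bar Z)$ except with probability at most $2^{-N_0\eta}$. By (4.1),
$$\ell K_F=\ell R_F+H(Y^\ell,Z^\ell|F)-H(Z^\ell).$$
Therefore, with probability tending to one,
$$-\log P(A,\bar Y|\bar Z)=\log M_0-\log P(\bar Y,\bar Z|A)+\log P(\bar Z)\ge N_0(K_F-3\eta).$$
For large $L$, Lemma 2 now provides a map $\phi$ into $\mathbb Z_{M_0}$ with
$$H(\phi(A,\bar Y)|\bar Z)\ge N_0\big(\min\{R_F,K_F\}-4\eta\big). \tag{4.3}$$

*Encryption and decoding*: Send independent uniform messages $W_1,\dots,W_B\in\mathbb Z_{M_0}$ in $B$ blocks, using
$$A_1=W_1,\qquad A_b=W_b+\phi(A_{b-1},\bar Y_{b-1})\quad(b\ge2).$$
The triples $(A_b,\bar Y_b,\bar Z_b)$ are i.i.d. The legal receiver decodes every $A_b$ and subtracts the keys. For fixed $B$, the error probability vanishes as $L\to\infty$.

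The messages $W_{b+1}^B$ are functions of $(A_b^B,\bar Y_b^B)$. Hence
$$H(W_1^B|\bar Z_1^B)\ge\sum_{b=2}^BH(W_b|\bar Z_1^B,A_b^B,\bar Y_b^B)=(B-1)\,H(\phi(A,\bar Y)|\bar Z). \tag{4.4}$$

*Number of codewords*: Within each block, keep the running sum of $-\log P_{X^\ell|F}$ over the completed sub-blocks. Once it exceeds $N_0(\rho_F+\eta)$, send a fixed letter for the rest of the block.

By the law of large numbers, this happens with probability tending to zero. So the error probability and the normalized equivocation change by $o(1)$.

For each index $A$ and each $j\le L$, at most $2^{N_0(\rho_F+\eta)}$ strings of $j$ sub-blocks stay within the threshold. A transmitted block is determined by its longest prefix of this kind and at most one further sub-block. Each block therefore uses at most
$$M_0\,(L+1)\,|\mathcal X|^\ell\,2^{N_0(\rho_F+\eta)}$$
input sequences.

Let $L\to\infty$, then $B\to\infty$ and $\eta\to0$, and finally pass along the sequence of inner encoders. By (4.3) and (4.4), the lemma follows. ∎

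### C. Completion of the Proof

Lemmas 4 and 6 give $\Delta(0)\ge\min\{C,K_0\}$. Together with Appendix A, this proves part 1.

For part 3, let $V$ attain $\bar K(\rho/\theta)$, and note that $\theta\le\theta_V$. Mix the second pair of Lemma 4, with weight $\theta/\theta_V$, with the pair $(0,K_0)$. This shows that $\big(\rho,\ K_0+\theta[\bar K(\rho/\theta)-K_0]\big)$ is attainable, which gives (3.6).

If $K_0<C$, continuity of $\bar K$ gives, for small $\rho>0$,
$$\frac{\bar K(\rho/\theta)-K_0}{\rho/\theta}\le\frac{\Delta(\rho)-\Delta(0)}\rho\le\frac{\bar K(\rho)-K_0}{\rho}.$$
Both outer terms tend to $\bar K'(0)$ as $\rho\to0$.

For part 2, necessity follows from part 1. Conversely, suppose $\bar K(\rho)>K_0$, and let $S$ attain $K_0$. If $I(S;Y)>0$, apply (3.6).

If $I(S;Y)=0$, then $S$ is independent of $X$, because the rows of $Q_1$ on $\mathcal X^*$ are linearly independent. Thus $K_0=H(Y)-I(X;Z)$. By (3.3), some $V$ has $I(V;Z)>I(V;Y)$. It follows that
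$$0<I(V;Z|Y)\le I(X;Z|Y).$$
Lemma 5 gives an attainable pair with $K>K_0$. Mixing it with $(0,K_0)$ and applying Lemma 6 gives $\Delta(\rho)>\Delta(0)$. ∎

## V. The WTC-NF with a More Capable Wiretapper

We call the wiretapper *more capable* if $I(P,Q_1)\le I(P,Q_2)$ for every distribution $P$ on $\mathcal X^*$. In that case define
$$\alpha^*=\sup\{\alpha\in[1,\infty):\ I_\alpha(P,Q_1)\le I(P,Q_2)\text{ for every }P\text{ on }\mathcal X^*\}. \tag{5.1}$$
We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 2.** Assume (A), that the wiretapper is more capable, and that $H(Y|X)<C$. Then $\Delta(0)=H(Y|X)$, and
$$\Delta'(0)=\frac1{\alpha^*-1},\qquad \Delta(\rho)\le H(Y|X)+\frac{\rho}{\alpha^*-1}\quad(0<\rho<\infty). \tag{5.2}$$

*Proof:* By (3.4), $K_0=H(Y|X)$. This value is attained by $S=X$, for which $I(S;Y)=C>0$. By Theorem 1, it suffices to prove (5.2) with $\bar K$ in place of $\Delta$.

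Let $V$ be an auxiliary RV, and write the distribution of $(X,Y)$ given $V=v$ as $P_v\tilde Q_v$. Then
$$I(V;Y|X)=\sum_vP(v)D(\tilde Q_v\|Q_1|P_v).$$
For $1<\alpha<\alpha^*$, (3.4) and (2.2) give
$$\begin{aligned}
K(V)-K_0-\frac{I(V;Y|X)}{\alpha-1}
&=\sum_vP(v)\Big[I(P_v,\tilde Q_v)-\frac\alpha{\alpha-1}D(\tilde Q_v\|Q_1|P_v)-I(P_v,Q_2)\Big]\\
&\le\sum_vP(v)\,[I_\alpha(P_v,Q_1)-I(P_v,Q_2)]\le0 .
\end{aligned}$$
Letting $\alpha\uparrow\alpha^*$ proves the upper bounds. They are trivial when $\alpha^*=1$.

Now let $\alpha^*<\alpha<\infty$. By (2.2), there are a distribution $P$ on $\mathcal X^*$ and a channel $\tilde Q$ such that
$$G:=I(P,\tilde Q)-I(P,Q_2)>\frac\alpha{\alpha-1}D,\qquad D:=D(\tilde Q\|Q_1|P)<\infty .$$
Here $D>0$, since the wiretapper is more capable. For small $\beta>0$, let $V$ equal an erasure symbol $e$ with probability
$$\Pr\{V=e|x,y\}=\beta\,\frac{P(x)\tilde Q(y|x)}{P^*(x)Q_1(y|x)}, \tag{5.3}$$
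and let $V=X$ otherwise.

The event $V=e$ has probability $\beta$, and on it $(X,Y)$ has distribution $P\tilde Q$. Given $V=x$, the distribution of $Y$ is within $O(\beta)$ of $Q_1(\cdot|x)$ and has the same support. Its divergence from $Q_1(\cdot|x)$ is therefore $O(\beta^2)$. Hence
$$I(V;Y|X)=\beta D+O(\beta^2),\qquad K(V)-K_0=\beta G-I(V;Y|X).$$
By concavity of $\bar K$,
$$\bar K'(0)\ge\lim_{\beta\to0}\frac{K(V)-K_0}{I(V;Y|X)}=\frac GD-1>\frac1{\alpha-1}.$$
Let $\alpha\downarrow\alpha^*$. ∎

Under mild conditions, the same quantities decide whether extra codewords have any value, even when the wiretapper is not more capable.

**Theorem 3.** Assume (A) and $K_0<C$. Suppose that all entries of $Q_1$ are positive and that the rows of $Q_2$ on $\mathcal X^*$ are distinct. If
$$I_\infty(P,Q_1)\le I(P,Q_2)\quad\text{for every }P\text{ on }\mathcal X^*, \tag{5.4}$$
then $\Delta(\rho)=H(Y|X)$ for all $\rho$. Otherwise $\Delta(\rho)>\Delta(0)$ for all $\rho>0$.

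*Proof:* If the wiretapper is more capable, then (5.4) is equivalent to $\alpha^*=\infty$, and Theorem 2 applies.

Suppose it is not more capable. Then (5.4) fails. Choose $P$ with $I(P,Q_1)>I(P,Q_2)$ and use (5.3) with $\tilde Q=Q_1$. This shows that $K_0>H(Y|X)$. By (3.4), a maximizer $S$ for $K_0$ has a value $s$ of positive probability under which $X$ is not constant.

The hypotheses on $Q_1$ and $Q_2$ imply $I(X;Z|Y,S=s)>0$. Take $f$ from Lemma 3 for this conditional distribution. On the event $S=s$, draw $S'\in\{\pm1\}$ with conditional mean $f(X,Y)$. Elsewhere put $S'=1$.

Then $I(S';Y|S)=0$ and $I(S';Z|S)>0$. By (3.3), $V=(S,S')$ has $K(V)>K_0$. Concavity gives $\bar K(\rho)>K_0$ for every $\rho>0$, and part 2 of Theorem 1 completes the proof. ∎

Thus, within the class of Theorem 3, key generation alone is optimal at full rate only when the wiretapper's channel is much better than the main channel, in the sense of (5.4).

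## VI. Binary Example

Let $Q_1$ and $Q_2$ be binary symmetric channels with crossover probabilities $p_1,p_2\in(0,\frac12)$. Then (A) holds, $P^*$ is uniform and $C=1-h(p_1)$. Define the Rényi entropies
$$h_\alpha(p)=\frac{\log(p^\alpha+(1-p)^\alpha)}{1-\alpha},\qquad h_1=h,\qquad h_\infty(p)=\log\frac1{1-p}.$$
They decrease strictly and continuously in $\alpha$. The next lemma, proved in Appendix B, shows that the uniform input decides the comparison in (5.1).

**Lemma 7.** For $1<\alpha\le\infty$, we have $I_\alpha(P,Q_1)\le I(P,Q_2)$ for all $P$ if and only if $h(p_2)\le h_\alpha(p_1)$.

**Theorem 4.** For the binary example, $K_0=\max\{h(p_1),h(p_2)\}$. If $K_0\ge C$, then $\Delta(\rho)=C$ for all $\rho$. If $K_0<C$, the following hold.

1. If $h(p_2)\le h_\infty(p_1)$, then $\Delta(\rho)=h(p_1)$ for all $\rho$. Otherwise $\Delta(\rho)>\Delta(0)$ for all $\rho>0$.
2. If $h_\infty(p_1)<h(p_2)\le h(p_1)$, then $\Delta'(0)=1/(\alpha^*-1)$, where $\alpha^*$ is the solution of
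$$h_{\alpha^*}(p_1)=h(p_2).$$

For all $p_1,p_2$, with $\pi=\max\{p_1,\,1-2^{-h(p_2)}\}$,
$$\min\{C,\ h(p_1)+C\,d(p_1\|\pi)\}\le\Delta(\infty)\le\min\{C,\ h(p_1)+d(p_1\|\pi)\}. \tag{6.1}$$

*Proof:* If $p_2\le p_1$, the wiretapper is more capable and $K_0=h(p_1)$. If $p_2\ge p_1$, then $I(S;Z)\le I(S;Y)$ for every $S$, and (3.3) gives $K_0=h(p_2)$. Parts 1 and 2 follow from Theorems 2 and 3 and Lemma 7.

It remains to prove (6.1). Let $Q_\pi$ be the binary symmetric channel with crossover probability $\pi<\frac12$. Since $h(p_2)\le h_\infty(\pi)$, Lemma 7 and (2.3) give
$$I(P,\tilde Q)-D(\tilde Q\|Q_\pi|P)\le I(P,Q_2)\qquad\text{for all }P,\tilde Q .$$
Applied to the distribution of $(X,Y)$ given $V=v$, this reads
$$H(Y|V=v)-I(X;Z|V=v)\le E[-\log Q_\pi(Y|X)\mid V=v].$$
Averaging over $v$ gives $K(V)\le h(p_1)+d(p_1\|\pi)$, which proves the upper bound.

The lower bound is immediate if $\pi=p_1$. Otherwise let $\beta=1-p_1/\pi$. When $X=Y$, put $V=e$ with probability $\beta/(1-p_1)$, and in all other cases put $V=X$. In words, the help information reveals the input except at some marked error-free positions.

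Given $V=e$, the input is uniform and equals $Y$. Given $V\ne e$, the input is known and the crossover probability is $\pi$. Using $h(p_2)=-\log(1-\pi)$, we get
$$K(V)=\beta h(p_2)+(1-\beta)h(\pi)=h(p_1)+d(p_1\|\pi).$$
Since $(V,Y)$ determines $X$, we have $I(V;X|Y)=h(p_1)$. Apply Lemmas 4 and 6 with $S=X$, for which $K(S)=h(p_1)$ and $\theta_V=C$. ∎

For $p_1=0.1$, extra codewords are worthless up to $p_2\approx0.022$. Their marginal value then increases. It passes through $1$ at $p_2\approx0.05$, where $h(p_2)=h_2(p_1)$, and is infinite at $p_2=0.1$. When $p_1=p_2\to0$, both sides of (6.1) are $(2+o(1))h(p_1)$, so help information asymptotically doubles the equivocation at capacity.

We now return to the secrecy capacity. Let $p_0\approx0.1100$ solve $h(p_0)=\frac12$, and let $q_0\approx0.0249$ solve $h(q_0)=h_\infty(p_0)$.

**Corollary 1.** For the binary example with unrestricted codebooks, the following hold.

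1. If $p_2\le q_0$, then $C_s^f=C$ if and only if $p_1\ge p_0$. If $p_2>q_0$, then $C_s^f=C$ also for some $p_1<p_0$.
2. If $p_1=0.1$, then $C_s^f<C$ for $p_2\le0.063$, and $C_s^f=C$ for $p_2\ge0.09$.

*Proof:* If $p_1\ge p_0$, then $K_0\ge C$. If $p_1<p_0$ and $p_2\le q_0$, then $p_1\le\pi\le p_0$, so
$$h(p_1)+d(p_1\|\pi)\le h(\pi)\le\tfrac12<C .$$
If $p_2>q_0$, then $h(p_1)+C\,d(p_1\|\pi)>C$ at $p_1=p_0$. By continuity, this also holds for slightly smaller $p_1$.

For $p_1=0.1$ we have $C=0.53100\ldots$, and both sides of (6.1) are nondecreasing in $p_2$. At $p_2=0.063$ we find $h(p_1)+d(p_1\|\pi)<0.5309$. At $p_2=0.09$ we find $h(p_1)+C\,d(p_1\|\pi)>0.5314$. ∎

In particular, $C_s^f=1-h(0.1)$ when $p_1=p_2=0.1$. Neither (1.2) nor the key generation bound [5, Theorem 1] reaches this value. In both bounds, rate $C$ forces $X$ to be uniform and determined by $U$, and in [5] it forces the cloud variable to be independent of $X$. The bounds are then at most $\max\{h(p_1),h(p_2)\}<C$.

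In the other direction, (1.3) equals $C$ when $p_1=0.1$ and $p_2\ge0.026$. So (1.3) is not tight for $0.026\le p_2\le0.063$, contrary to the numerical conclusion of [8] for $p_1=0.1$.

## VII. Conclusion

The help information proposed in [8] can increase secrecy, but its value is not one bit per extra codebook bit. Consider a non-degraded WTC-NF that satisfies (A) and for which a key alone does not give full secrecy at capacity. We found exactly when extra codewords have positive value. When the wiretapper is more capable, we found their exact marginal value.

We have not determined the whole curve $\Delta(\rho)$ where it increases, nor its slope when the hypothesis of part 3 of Theorem 1 fails. Outputs that are correlated given the input are not treated.

## Appendix A. Proof of the Upper Bound in Theorem 1

Consider a sequence of codes satisfying (3.1). The bound $\Delta(\rho)\le C$ is immediate. Put
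$$U_i=(W,Y^{i-1}),\qquad V_i=(Z^{i-1},Y_{i+1}^N),$$
and let $T$ be an independent uniform time index. We have $U_i\to X_i\to Y_i$. The encoder never observes $Z$, so given $(W,X^N,Y^N)$ the letters $Z_i$ are independent with distributions $Q_2(\cdot|X_i)$.

First we show that the legal receiver essentially learns the input. By Fano's inequality,
$$NC-o(N)\le I(W;Y^N)=H(Y^N)-\sum_iH(Y_i|U_i)\le N\big[I(X_T;Y_T)-I(X_T;Y_T|U_T,T)\big]. \tag{A1}$$
By (A), it follows that $P_{X_T}\to P^*$ and $I(X_T;Y_T|U_T,T)\to0$.

The continuous function $\xi(P)=I(P,Q_1)+P(\mathcal X\setminus\mathcal X^*)$ vanishes only at point masses, since the rows of $Q_1$ on $\mathcal X^*$ are distinct. For each $\eta>0$, it is therefore bounded away from zero on the compact set $\{P:H(P)\ge\eta\}$. The mean of $\xi$ over the conditional distributions of $X_T$ given $(U_T,T)$ tends to zero. Hence $H(X_T|U_T,T)\to0$, and
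$$H(X^N|W,Y^N)\le\sum_iH(X_i|U_i)=o(N). \tag{A2}$$

Next we bound the equivocation:
$$\begin{aligned}
H(W|Z^N)&\le H(Y^N)+H(W|Y^N)+H(Z^N|W,Y^N)-H(Z^N)\\
&\overset{(a)}\le H(Y^N)-H(Z^N)+\sum_iH(Z_i|X_i)+o(N)\\
&\overset{(b)}=\sum_i\big[H(Y_i|V_i)-I(X_i;Z_i|V_i)\big]+o(N).
\end{aligned}\tag{A3}$$
Here (a) follows from Fano's inequality and (A2). Step (b) uses $V_i\to X_i\to Z_i$ and the sum over $i$ of the identity
$$H(Z^{i-1},Y_i^N)-H(Z^i,Y_{i+1}^N)=H(Y_i|V_i)-H(Z_i|V_i).$$

Finally we count codewords. By (A1), $H(Y^N)\ge NC+\sum_iH(Y_i|X_i)-o(N)$. Since $Z^N\to X^N\to Y^N$,
$$H(Y^N|X^N)=\sum_iH(Y_i|X^N,Y_{i+1}^N,Z^{i-1})\le\sum_iH(Y_i|X_i,V_i).$$
Therefore
$$\log|\mathcal C|\ge H(X^N)\ge H(Y^N)-H(Y^N|X^N)\ge NC+\sum_iI(V_i;Y_i|X_i)-o(N). \tag{A4}$$

Put $V=(V_T,T)$. Then $(V,X_T,Y_T,Z_T)$ has the form (3.2), with $P_{X_T}$ in place of $P^*$. Use the support lemma to reduce $V$ to at most $|\mathcal X||\mathcal Y|+1$ values, preserving the distribution of $(X_T,Y_T)$ and the two functionals in (A3) and (A4). Then pass to a convergent subsequence of joint distributions.

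The limit is an auxiliary RV with $I(V;Y|X)\le\rho$ and $K(V)\ge\liminf\frac1NH(W|Z^N)$. Thus $\Delta(\rho)\le\bar K(\rho)$. ∎

## Appendix B. Proof of Lemma 7

It suffices to treat finite $\alpha$, because $I_\alpha\uparrow I_\infty$ and $h_\alpha\downarrow h_\infty$. In this appendix information is measured in nats, and $\bar a=1-a$. For $P(1)=a$, write
$$\varphi(a)=I_\alpha(P,Q_1),\qquad \psi(a)=I(P,Q_2)=h(a\star p_2)-h(p_2).$$
Direct differentiation gives
$$-\frac1{\psi''(a)}=a\bar a+c,\qquad c=\frac{p_2\bar p_2}{(1-2p_2)^2}. \tag{B1}$$
We derive a similar formula for $\varphi$.

Let $\tau=\alpha-1$, $\Lambda=\alpha\ln(\bar p_1/p_1)$ and $\sigma(t)=1/(1+e^{-t})$. In (2.1), put $q(1)=b=\sigma(t)$. Then $\varphi(a)=\min_t[\bar aD_0(t)+aD_1(t)]$, where
$$D_x(t)=\ln(1+e^t)+\frac1\tau\ln\big[Q_1(0|x)^\alpha+Q_1(1|x)^\alpha e^{-\tau t}\big].$$
With $v_0=\sigma(-\tau t-\Lambda)$ and $v_1=\sigma(-\tau t+\Lambda)$, we have
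$$D_x'=b-v_x,\qquad D_x''=b\bar b+\tau v_x\bar v_x>0 .$$
The minimizer $t(a)$ is therefore smooth and is determined by $b=\bar av_0+av_1$. By symmetry, $t(\frac12)=0$.

Put $w=\bar av_0\bar v_0+av_1\bar v_1$. Differentiating the stationarity condition gives
$$t'(a)=\frac{v_1-v_0}{b\bar b+\tau w}>0 .$$
Also $\varphi'=D_1-D_0$, so $\varphi''=-(v_1-v_0)\,t'$. Since $b\bar b=w+a\bar a(v_1-v_0)^2$, we obtain
$$-\frac1{\varphi''(a)}=a\bar a+\gamma(a),\qquad \gamma(a)=\frac{\alpha w}{(v_1-v_0)^2}. \tag{B2}$$

Let $u=-\tau t(a)$. We have
$$v_0\bar v_0=\frac1{4\cosh^2\frac{u-\Lambda}2},\qquad v_1\bar v_1=\frac1{4\cosh^2\frac{u+\Lambda}2},\qquad v_1-v_0=\frac{\sinh\Lambda}{2\cosh\frac{u+\Lambda}2\cosh\frac{u-\Lambda}2}.$$
Substitution yields
$$\gamma(a)=\alpha\,\frac{1+\cosh u\cosh\Lambda+(1-2a)\sinh u\sinh\Lambda}{2\sinh^2\Lambda}.$$
On $[0,\frac12]$, both $u$ and $1-2a$ are nonnegative and decreasing. Hence $\gamma$ is decreasing there.

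Let $g=\psi-\varphi$. By (B1) and (B2), $g''$ has the sign of $c-\gamma(a)$. So there is $a_0\in[0,\frac12]$ such that $g$ is concave on $[0,a_0]$ and convex on $[a_0,\frac12]$. The function $g$ is symmetric about $\frac12$, and
$$g(0)=0,\qquad g'(\tfrac12)=0,\qquad g(\tfrac12)=h_\alpha(p_1)-h(p_2).$$

The last identity proves necessity. Conversely, suppose $g(\frac12)\ge0$. Convexity and $g'(\frac12)=0$ give $g\ge g(\frac12)\ge0$ on $[a_0,\frac12]$. Concavity then gives $g\ge0$ on $[0,a_0]$. ∎
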